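# A Second-Moment Proof That Noisy Parities Are Pseudorandom

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Furst, Kearns and Lipton proposed a bit generator that outputs random examples of a parity function with an exact fraction of the labels flipped. They showed that it is pseudorandom if parity functions are hard to learn under independent classification noise. We give a simpler proof of this theorem, for the same generator and under the same assumption.

From any test that breaks the generator we form one statistic for each bit of the unknown parity. Its expectation is a mean square times a sign, and the sign is the bit. The learning algorithm just averages these statistics. The proof uses no hybrid argument, no Goldreich–Levin decoding and no hypothesis testing.

## 1 Introduction and Motivation

Blum, Furst, Kearns and Lipton [2] showed how to obtain cryptographic primitives from hard learning problems. The best known of their results, Theorem 6, says that a specific generator $\mathcal G$ is pseudorandom unless parity functions can be identified efficiently from noisy examples. We take this as their main theorem. Their generic constructions, which start from assumptions about prediction, are separate results that we neither use nor revisit.

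The proof sketched in [2] has several stages. Yao's hybrid argument [14] turns a test into a weak predictor. The predictor is made to work for every target, its confidence is amplified by hypothesis testing, and it is rerun on altered examples to find the relevant variables. A further round of repetition and testing reconciles the generator's exact number of errors with the learner's independent errors.

For independent errors, short proofs were given by Regev [13] and by Katz and Shin [12], but these do not by themselves cover $\mathcal G$ (see Section 1.1). The simplest earlier proof we know for an exact number of errors is the reduction of Applebaum, Ishai and Kushilevitz [1], applied to such noise by Jain, Krenn, Pietrzak and Tentes [11]. It builds a predictor by a rank-one change to the sample, shows that the predictor is good on a noticeable fraction of samples, and runs the list decoder of Goldreich and Levin [8]. To obtain the learner required in [2], one then repeats the procedure and tests the candidates. The earlier reduction of Fischer and Stern [6] also rests on [8]. Recent accounts of these reductions appear in [3, 7].

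We keep the rank-one predictor and replace everything after it by a single average. Our results are as follows.

- We convert a test directly into an exact learning algorithm, for any noise distribution whose probabilities exceed those of independent noise by at most a polynomial factor (Theorem 1). The analysis computes two expectations and applies the inequalities of Jensen and Hoeffding.

- We deduce the theorem of [2] in full (Theorem 2), by checking that the noise of $\mathcal G$ is such a distribution.

Several ingredients are borrowed. The random shift of the target and the use of fresh noisy examples to measure a predictor are in [2]. The rank-one change is from [1], and has an antecedent in Impagliazzo and Naor [10]. Querying a predictor with one input bit flipped is familiar from proofs of the Goldreich–Levin theorem. Brakerski and Goldreich [4] use extra runs of a test to correct the sign of its advantage. Our contribution is the statistic (1) below, which combines these ideas so that a good predictor never has to be recognized or decoded. We have not seen this argument elsewhere.

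Unlike the reduction of [1], ours uses polynomially more examples than the test does. The assumption of [2] permits this, so nothing in their theorem is lost.

### 1.1 The Difficulty with an Exact Number of Errors

Let $\Delta(e)$ be the signed advantage of a test when the noise vector is $e$. If the test breaks $\mathcal G$, then $\Delta$ has a noticeable average over the vectors of one particular Hamming weight. A learner's sample has noise of that weight with inverse polynomial probability, but the learner cannot see when this happens. On the other weights $\Delta$ may have the opposite sign, and the overall average may vanish. A reduction that only estimates the test's acceptance probability may therefore see nothing.

We remove the cancellation by using one sample twice and multiplying the results. The relevant average is then at least a constant times that of $\Delta(e)^2$, to which the other weights contribute nonnegatively.

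## 2 Preliminaries

Vectors, matrices and labels are over $\mathbb F_2$. The outputs $0$ and $1$ of a test are treated as real numbers. We write $s\cdot x$ for the inner product and $\mathbf 1_i$ for the $i$th unit vector.

### 2.1 The Learning Model

Fix a noise rate $0<\eta<1/2$. A *noisy example* of $s\in\mathbb F_2^n$ is a pair $(x,\,s\cdot x+\nu)$, where $x$ is uniform in $\mathbb F_2^n$ and $\nu$ is an independent bit equal to $1$ with probability $\eta$. We write $m$ independent examples as $(A,\,As+e)$. Here $A$ is a uniform $m\times n$ matrix, and $e$ is independent of $A$ with distribution

$$\beta(e)=\eta^{|e|}(1-\eta)^{m-|e|},$$

where $|e|$ is the Hamming weight. The following is the assumption of [2].

**The Parity Assumption (at rate $\eta$):** No algorithm running in time polynomial in $n$ and $1/\delta$ has the following property for infinitely many $n$: for every $s\in\mathbb F_2^n$, given $n$, $\delta$ and access to noisy examples of $s$, it outputs $s$ with probability at least $1-\delta$.

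### 2.2 Measuring the Advantage of a Test

A *test* is a possibly randomized algorithm $T$ that takes an $m\times n$ matrix and an $m$-bit vector and outputs $0$ or $1$.

**Definition 1** *For $e\in\mathbb F_2^m$, let*

$$\Delta(e)=\Pr[T(B,\,Bw+e)=1]-\Pr[T(B,\,v)=1],$$

*where $B\in\mathbb F_2^{m\times n}$, $w\in\mathbb F_2^n$ and $v\in\mathbb F_2^m$ are uniform and independent. The* advantage *of $T$ against a noise distribution $\mu$ on $\mathbb F_2^m$ is $|\mathbf E_{e\sim\mu}[\Delta(e)]|$.*

We use two facts from probability. The first is Jensen's inequality $\mathbf E[X^2]\ge\mathbf E[X]^2$. The second is Hoeffding's inequality [9]: if $R$ independent random variables lie in $[-1,1]$ and each has mean at least $\gamma>0$, then their sum is nonpositive with probability at most $\exp(-R\gamma^2/2)$.

## 3 A General Result

Given a test $T$, the learner repeats the following *trial* $R$ times independently.

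1. Draw $m$ noisy examples $(A,b)$. Choose $u\in\mathbb F_2^m$ and $t\in\mathbb F_2^n$ uniformly, and choose one random tape for $T$ to be used throughout the trial. For $x\in\mathbb F_2^n$, define $A_x=A+ux^{\top}$ and
$$h(x)=T(A_x,\;b+A_xt)-T(A_x,\;b+A_xt+u)\ \in\{-1,0,1\}.$$

2. Draw two more noisy examples $(x,y)$ and $(x',y')$. For each $i=1,\dots,n$, compute
$$Z_i=(-1)^{y+y'}\,h(x)\,h(x'+\mathbf 1_i).\tag{1}$$

The learner declares $s_i=0$ if the sum of $Z_i$ over all trials is positive, and $s_i=1$ otherwise. Each trial uses $m+2$ examples and $2n+2$ calls to $T$.

Informally, $h(x)$ is a guess at $(-1)^{s\cdot x}$ whose correlation with the truth has unknown size and sign. That correlation enters (1) twice, while the flipped coordinate enters only once.

**Theorem 1** *Let $\mu$ be a distribution on $\mathbb F_2^m$ with $\mu(e)\le K\beta(e)$ for all $e$, and let $T$ have advantage at least $\epsilon>0$ against $\mu$. Put $\gamma=(1-2\eta)^2\epsilon^2/K$. If $R\ge 2\gamma^{-2}\ln(n/\delta)$, then for every $s\in\mathbb F_2^n$ the learner outputs $s$ with probability at least $1-\delta$.*

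**Proof:** Fix $s$ and consider one trial, writing $b=As+e$. Let

$$c=2^{-n}\sum_{x\in\mathbb F_2^n}(-1)^{s\cdot x}h(x).$$

This is a random variable determined by step 1.

We first compute the mean of $Z_i$. Condition on step 1, so that $h$ and $c$ are fixed. For a fresh example $(x,y)$ and any fixed $z\in\mathbb F_2^n$,

$$\mathbf E\big[(-1)^y h(x+z)\big]=(1-2\eta)\,\mathbf E\big[(-1)^{s\cdot x}h(x+z)\big]=(1-2\eta)(-1)^{s\cdot z}\,c.$$

The first equality holds because the noise bit is independent of $x$, and the second because $x+z$ is uniform. Apply this to the two independent examples of step 2, with $z=0$ and $z=\mathbf 1_i$. Multiplying, and then averaging over step 1, gives

$$\mathbf E[Z_i]=(-1)^{s_i}(1-2\eta)^2\,\mathbf E[c^2].\tag{2}$$

We next compute the mean of $c$ given $e$. Fix $e$ and $x$, and put $B=A_x$ and $w=s+t$. The map $(A,t,u)\mapsto(B,w,u)$ is a bijection, so $B$, $w$ and $u$ are uniform and independent. Since $As=Bs+(s\cdot x)u$, we have $b+A_xt=Bw+e+(s\cdot x)u$. Thus, for either value of $s\cdot x$,

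$$(-1)^{s\cdot x}h(x)=T(B,\;Bw+e)-T(B,\;Bw+e+u).$$

The vector $Bw+e+u$ is uniform and independent of $B$, so the right side has mean $\Delta(e)$. Averaging over $x$ gives $\mathbf E[c\mid e]=\Delta(e)$.

Now use Jensen's inequality, the bound $\beta\ge\mu/K$, and Jensen's inequality again:

$$\mathbf E[c^2]\ \ge\ \mathbf E_{e\sim\beta}\big[\Delta(e)^2\big]\ \ge\ \frac1K\,\mathbf E_{e\sim\mu}\big[\Delta(e)^2\big]\ \ge\ \frac{\epsilon^2}{K}.\tag{3}$$

By (2) and (3), the variable $(-1)^{s_i}Z_i\in[-1,1]$ has mean at least $\gamma$. By Hoeffding's inequality, the learner errs on $s_i$ with probability at most $\exp(-R\gamma^2/2)\le\delta/n$. A union bound over $i$ completes the proof. □

## 4 The Bit Generator Based on Noisy Parities

We now recall the generator of [2]. Let $\mathcal H$ be the binary entropy function, and let $m=m(n)$ be any efficiently computable, polynomially bounded sample size with $m>n/(1-\mathcal H(\eta))$. Put $k=\lfloor\eta m\rfloor$ and $N=\binom mk$.

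The seed consists of a vector $s\in\mathbb F_2^n$, a matrix $A\in\mathbb F_2^{m\times n}$, and a string $r$ of at most $\mathcal H(\eta)m$ bits that encodes a vector $e(r)\in\mathbb F_2^m$ of weight exactly $k$. The output is

$$\mathcal G_n(s,A,r)=(A,\;As+e(r)).$$

In [2] the vector $e(r)$ is treated as uniform among the $N$ vectors of weight $k$. Since $N$ need not be a power of two, we require only that no vector have probability greater than $2/N$. This covers both the uniform case and the concrete encoding in the appendix.

**Definition 2** *The efficiently computable family $\mathcal G=\{\mathcal G_n\}$ is a* pseudorandom bit generator *if its output is longer than its seed and the following holds for every polynomial time test $T$ and every polynomial $q$. For all sufficiently large $n$, the probabilities that $T$ accepts the output of $\mathcal G_n$ on a uniform seed and that $T$ accepts a uniform string of the same length differ by at most $1/q(n)$.*

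**Theorem 2 (Theorem 6 of [2])** *If the parity assumption holds at rate $\eta$, then $\mathcal G$ is a pseudorandom bit generator.*

**Proof:** The output is longer than the seed by at least $(1-\mathcal H(\eta))m-n>0$ bits.

Let $\mu$ be the distribution of $e(r)$. To compare it with $\beta$, let $p_j$ be the probability of weight $j$ under $\beta$. The ratio

$$\frac{p_{j+1}}{p_j}=\frac{(m-j)\,\eta}{(j+1)(1-\eta)}$$

exceeds $1$ exactly when $j+1<(m+1)\eta$. It is therefore above $1$ for $j<k$ and at most $1$ for $j>k$. At $j=k$ it is below $1/(1-\eta)<2$, because $m\eta<k+1$. Hence $p_j\le 2p_k$ for all $j$, and summing gives $p_k\ge 1/(2(m+1))$. Every $e$ of weight $k$ has $\beta(e)=p_k/N$, so

$$\mu(e)\le 2/N\le 4(m+1)\,\beta(e).$$

On all other vectors $\mu$ vanishes.

Suppose that a polynomial time test $T$ violates Definition 2 for some polynomial $q$. Then $T$ has advantage greater than $1/q(n)$ against $\mu$ for infinitely many $n$. Apply Theorem 1 with $K=4(m+1)$ and $\epsilon=1/q(n)$. The learner performs $O(m^2q(n)^4\log(n/\delta))$ trials, each in polynomial time. For each of these infinitely many $n$, it recovers every $s\in\mathbb F_2^n$ with probability at least $1-\delta$. This contradicts the parity assumption. □

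## References

[1] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography with constant input locality. *Journal of Cryptology*, 22(4), 2009.

[2] A. Blum, M. Furst, M. Kearns, and R. J. Lipton. Cryptographic primitives based on hard learning problems. In *Advances in Cryptology – CRYPTO '93*.

[3] A. Bogdanov, K. Z. Tan, and P. N. Vasudevan. Sample-preserving search-to-decision reduction for noisy linear equations over large moduli. arXiv:2610.12913.

[4] Z. Brakerski and O. Goldreich. From absolute distinguishability to positive distinguishability. In *Studies in Complexity and Cryptography*, pages 141–155, 2011.

[5] T. M. Cover. Enumerative source encoding. *IEEE Transactions on Information Theory*, 19(1), 1973.

[6] J.-B. Fischer and J. Stern. An efficient pseudo-random generator provably as secure as syndrome decoding. In *Advances in Cryptology – EUROCRYPT '96*.

[7] F. Frelot, P. Gaborit, and G. Zémor. Practical code-based cryptosystems with a search-to-decision reduction. arXiv:2612.47245.

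[8] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *Proceedings of the 21st ACM Symposium on Theory of Computing*, 1989.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9(4), 1996.

[11] A. Jain, S. Krenn, K. Pietrzak, and A. Tentes. Commitments and efficient zero-knowledge proofs from learning parity with noise. In *Advances in Cryptology – ASIACRYPT 2012*, pages 663–680.

[12] J. Katz and J. S. Shin. Parallel and concurrent security of the HB and HB+ protocols. In *Advances in Cryptology – EUROCRYPT 2006*.

[13] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

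[14] A. C. Yao. Theory and applications of trapdoor functions. In *23rd Annual Symposium on Foundations of Computer Science*, pages 80–91, 1982.

## 5 Technical Appendix

For completeness we check that an encoding of the kind used in Section 4 exists. This is standard enumerative coding [5], and it concerns only the construction of $\mathcal G$.

Since $k\le\eta m$ and $\eta<1-\eta$,

$$1\ \ge\ N\eta^k(1-\eta)^{m-k}\ \ge\ N\eta^{\eta m}(1-\eta)^{(1-\eta)m}\ =\ N\,2^{-\mathcal H(\eta)m}.$$

So $\ell=\lfloor\log_2N\rfloor$ is at most $\mathcal H(\eta)m$. Read the first $\ell$ bits of $r$ as an integer $0\le j<2^\ell$, and let $e(r)$ be the vector of weight $k$ with lexicographic rank $j$, counting from $0$. Each vector then has probability at most $2^{-\ell}<2/N$.

The vector is computed one bit at a time. If $j<\binom{m-1}{k}$, output $0$ and continue with $(m-1,\,k,\,j)$. Otherwise output $1$ and continue with $\big(m-1,\;k-1,\;j-\binom{m-1}{k}\big)$. This takes time polynomial in $m$.
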